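\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{Def}{Definition}
\newtheorem{Th}[Def]{Theorem}
\newtheorem{As}[Def]{Assumptions}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Rm}[Def]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\mun}{\widehat{\mu}_n}

\begin{document}
\title{Finite Sample Smeariness Without a Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Sample Fr\'echet means on a manifold can fluctuate much more than Euclidean averages do. The excess is measured by the \emph{modulation}, which is unbounded under smeariness and bounded, yet somewhere above one, under \emph{finite sample smeariness} (FSS). Tran, Eltzner and Huckemann deduced from a general central limit theorem that a power smeary distribution gives rise to FSS distributions with arbitrarily large modulation. We give an elementary proof. It compares two finitely supported distributions, and its main tools are the Cauchy--Schwarz inequality and the first variation formula. We also show that every smeary distribution, of power type or not, is a Wasserstein limit of FSS distributions.
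\end{abstract}

\section{Introduction}

Inference for manifold data commonly starts from the Fr\'echet mean. In regular situations, the mean of $n$ observations approaches the population mean at rate $n^{-1/2}$, e.g.\ \cite{BP05}. If the Fr\'echet function is too flat at its minimum the rate is slower, and one speaks of \emph{smeariness}, cf.\ \cite{HH15,EH19}. Even at the regular rate, the mean squared error may far exceed its Euclidean value. This is the \emph{finite sample smeariness} of \cite{HEH20}. It was conjectured by \cite{TEH21} that FSS is found near every smeary distribution, and their main theorem treats the case of \emph{power smeariness}.

Their proof adds a point mass at the mean and applies the general central limit theorem of \cite{EH19}, which rests on consistency of sample means, maximal inequalities for empirical processes and a rate theorem for M-estimators. Moreover, FSS demands an upper bound on second moments. A limit law supplies this only together with uniform integrability, cf.\ \citet[Remark 5.7]{Pal26}.

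Here we keep their point mass but add it to a \emph{finitely supported} distribution. The upper bound then comes from the variance of a relative frequency. For the lower bound, we change the weights by a relative amount of at most $n^{-1/2}$. By flatness, the mean moves by a large multiple of $n^{-1/2}$. Since $n$ observations cannot reliably tell the two distributions apart, the sample mean has a large error under one of them.

The last step is Le Cam's two-point method, in the Cauchy--Schwarz form of \cite{BL96} and \cite{DR21}. The change of weights is the usual one from semiparametric theory, e.g.\ \citet[Chapter 25]{vdV98}. The closest earlier argument is that of \cite{HEH26}, who combine the two-point method with added point masses near a distribution with \emph{several} means. We start from a unique mean and obtain the two points from flatness.

Sections \ref{sec:setting} and \ref{sec:main} contain the complete proof. Section \ref{sec:general} extends the result to all smeary distributions.

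\section{Setting, Assumptions and Definitions}\label{sec:setting}

Throughout, $(M,d)$ is a connected, complete Riemannian manifold of finite dimension $m$, so that closed bounded sets are compact. The triangle inequality gives
\begin{equation}\label{eq:lip}
 |d(y,p)^2-d(y,q)^2|\le d(p,q)\big(2d(y,q)+d(p,q)\big)\,.
\end{equation}
For a distribution $Q$ on $M$ with finite second moment, put
\[
 F^Q(p):=\int d(y,p)^2\,Q(dy)\,,\qquad V^Q:=\min_{p\in M}F^Q(p)\,.
\]
The minimum is attained because the \emph{Fr\'echet function} $F^Q$ is continuous with bounded sublevel sets. Every minimizer is called a \emph{mean} of $Q$.

The \emph{sample mean} $\mun$ is a mean of the empirical distribution of $n$ observations. Ties are broken by any fixed measurable rule, possibly randomized, that sees only the sample, for instance the uniform selection of \cite{TEH21}. With $\EE_Q$ denoting expectation for an i.i.d.\ sample from $Q$, let
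\[
 V_n(Q,p):=\EE_Q[d(\mun,p)^2]\,.
\]

\begin{Def}
 If $Q$ has a unique mean $\nu$ and $V^Q>0$, its \emph{modulation} is $\fm_n^Q:=nV_n(Q,\nu)/V^Q$. Then $Q$, or a random variable with this distribution, is
 \begin{itemize}
  \item[(i)] \emph{finite sample smeary} if $1<\sup_{n}\fm^Q_n<\infty$,
  \item[(ii)] \emph{smeary} if $\sup_{n}\fm^Q_n=\infty$.
 \end{itemize}
\end{Def}

\begin{As}\label{as}
 The random variable $X:(\Omega,\Prb)\to M$ has distribution $P$, is not a.s.\ constant, and has a finite second moment and a unique mean $\mu$. We abbreviate $F=F^P$ and $V=V^P$.
\end{As}

\begin{Def}
 For $r>0$, $X$ is \emph{$r$-power smeary} if there are $T_1,\dots,T_m>0$ and an orthogonal matrix $R$ with
 \begin{equation}\label{eq:power}
  F(\exp_\mu x)=V+\sum_{j=1}^m T_j|(Rx)_j|^{r+2}+o(|x|^{r+2})\quad\mbox{as }x\to0\,.
 \end{equation}
\end{Def}

All that we use of (\ref{eq:power}) is the flatness
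\begin{equation}\label{eq:flat}
 F(\exp_\mu x)-V=o(|x|^2)\,.
\end{equation}
Nearness is measured by the Wasserstein distance $W(Q_1,Q_2)$, the infimum of $\|d(Z_1,Z_2)\|_{L^2}$ over all couplings $Z_1\sim Q_1$, $Z_2\sim Q_2$. The first lemma is standard, cf.\ \citet[Lemma 2.1]{HL26}.

\begin{Lem}\label{lem:cont}
 Under Assumptions \ref{as}, if $W(Q_k,P)\to0$ and $\nu_k$ is a mean of $Q_k$, then $V^{Q_k}\to V$ and $\nu_k\to\mu$.
\end{Lem}

\begin{proof}
 By Minkowski's inequality, $|\sqrt{F^{Q_k}}-\sqrt F|\le W(Q_k,P)$ on all of $M$. Hence $V^{Q_k}\to V$ and $F(\nu_k)\to V$. So $(\nu_k)$ is bounded, and each of its cluster points minimizes $F$. \qed
\end{proof}

The second lemma reduces our task to one inequality at one sample size.

\begin{Lem}\label{lem:atom}
 Let $K>1$ and let $\nu$ be a mean of a finitely supported distribution $Q$. Suppose that
 \begin{equation}\label{eq:goal}
  nV_n(Q,\nu)>KV^Q\quad\mbox{for some }n\in\NN\,.
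 \end{equation}
 Then, for all sufficiently small $\kappa>0$, the distribution $Q_\kappa:=(1-\kappa)Q+\kappa\delta_\nu$ has the unique mean $\nu$ and satisfies $K<\sup_n\fm_n^{Q_\kappa}<\infty$.
\end{Lem}

\begin{proof}
 A point mass violates (\ref{eq:goal}), so $V^Q>0$. For $0<\kappa<1$ we have
 \begin{equation}\label{eq:growth}
  F^{Q_\kappa}(p)-F^{Q_\kappa}(\nu)\ge\kappa\,d(p,\nu)^2\,,
 \end{equation}
 so $\nu$ is the unique mean and $V^{Q_\kappa}=(1-\kappa)V^Q$. Since $Q_\kappa\ge(1-\kappa)Q$, we have $V_n(Q_\kappa,\nu)\ge(1-\kappa)^nV_n(Q,\nu)$. For the $n$ in (\ref{eq:goal}) and small $\kappa$, this gives $\fm_n^{Q_\kappa}>K$.

 Now let $n$ be arbitrary. Let $y_1,\dots,y_k$ be the atoms of $Q_\kappa$, with weights $w_i$ and relative frequencies $\widehat w_i$ in the sample. Put $D=\max_i d(y_i,\nu)$ and $\ell=d(\mun,\nu)$. Then $\ell\le2D$, for otherwise every atom would be closer to $\nu$ than to $\mun$. By (\ref{eq:growth}), the minimizing property of $\mun$ and (\ref{eq:lip}),
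 \[
  \kappa\ell^2\le\sum_{i=1}^k(w_i-\widehat w_i)\big(d(y_i,\mun)^2-d(y_i,\nu)^2\big)
  \le4D\ell\sum_{i=1}^k|w_i-\widehat w_i|\,.
 \]
 Thus $\ell^2\le16kD^2\kappa^{-2}\sum_i(w_i-\widehat w_i)^2$. Each $\widehat w_i$ has expectation $w_i$ and variance at most $w_i/n$, whence $nV_n(Q_\kappa,\nu)\le16kD^2\kappa^{-2}$. \qed
\end{proof}

\section{Power Smeariness Yields Finite Sample Smeariness}\label{sec:main}

\begin{Th}\label{th:main}
 Under Assumptions \ref{as}, let $X$ be $r$-power smeary for some $r>0$. Then for every $K>1$ there is a random variable $Y$ on $M$ with a unique mean and
 \[
  K<\sup_{n\in\NN}\fm_n^Y<\infty\,.
 \]
 In particular, $Y$ is finite sample smeary. Its distribution can be taken finitely supported and arbitrarily close to $P$ with respect to $W$.
\end{Th}

\begin{proof}
 \emph{Step 1: Choosing the change of weights.} For $y\in M$ and a unit vector $v\in T_\mu M$ let
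 \[
  \varphi_v(y):=\limsup_{s\downarrow0}\frac{d(y,\exp_\mu sv)^2-d(y,\mu)^2}{s}\,.
 \]
 If $u$ is the initial velocity of a shortest geodesic $[0,1]\to M$ from $\mu$ to $y$, then $\varphi_v(y)\le-2\langle u,v\rangle$. Indeed, vary this geodesic smoothly through curves $\sigma_s$ from $\exp_\mu sv$ to $y$. Then $\int_0^1|\dot\sigma_s|^2\ge d(y,\exp_\mu sv)^2$, with equality at $s=0$, where the integral has derivative $-2\langle u,v\rangle$ by the first variation formula.

 Fix an orthonormal basis $e_1,\dots,e_m$ of $T_\mu M$. Every $y\neq\mu$ thus has $\varphi_v(y)<0$ for some $v\in\{\pm e_1,\dots,\pm e_m\}$. So for one such $v$, the event $B=\{\varphi_v(X)<0\}$ has positive probability. Put
 \[
  g:=1_B-\Prb(B)\,,\qquad G(p):=\EE[g\,d(X,p)^2]\,,
 \]
 and note that $|g|\le1$ and $\EE[g]=0$. There is $c>0$ such that, for all small $s>0$,
 \[
  G(\exp_\mu sv)-G(\mu)\le\EE\big[1_B\big(d(X,\exp_\mu sv)^2-d(X,\mu)^2\big)\big]\le-cs\,.
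 \]
 The first inequality holds because $\mu$ minimizes $F$. The second follows from Fatou's lemma, since by (\ref{eq:lip}) the difference quotients are dominated by $2d(X,\mu)+1$ for $s\le1$.

 Fix $A>24KV/c$ and set $t=n^{-1/2}$ and $p=\exp_\mu(Atv)$. By (\ref{eq:flat}) we have $F(p)-V=o(t^2)$. Hence, for all large $n$,
 \begin{equation}\label{eq:gain}
  G(\mu)-G(p)-\frac{F(p)-V}{t}>24KVt\,.
 \end{equation}
 We fix such an $n$, and with it $t$ and $p$.

 \smallskip
 \emph{Step 2: The mean moves far.} Let $Z:\Omega\to M$ be a random variable with finitely many values. Let $Q$ and $Q'$ be its distributions under the probability measures $\Prb$ and $(1+tg)\Prb$, and let $\nu$ and $\nu'$ be means of $Q$ and $Q'$. Then
 \[
  F^{Q'}=F^Q+tG^Z\,,\quad\mbox{where }G^Z(q):=\EE[g\,d(Z,q)^2]\,.
 \]
 We can make $\|d(X,Z)\|_{L^2}$ arbitrarily small by rounding $X$ to a fine finite net inside a large ball, and to $\mu$ outside. As this norm tends to zero, Lemma \ref{lem:cont} gives $\nu\to\mu$, so that $d(Z,\nu)\to d(X,\mu)$ and $d(Z,p)\to d(X,p)$ in $L^2$. We may therefore fix $Z$ so close to $X$ that (\ref{eq:gain}) persists:
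 \[
  G^Z(\nu)-G^Z(p)-\frac{F^Q(p)-V^Q}{t}>24KV^Qt\,.
 \]
 The left hand side is at most $G^Z(\nu)-G^Z(\nu')$, because
 \[
  V^Q+tG^Z(\nu')\le F^{Q'}(\nu')\le F^{Q'}(p)=F^Q(p)+tG^Z(p)\,.
 \]
 With $\Delta:=d(\nu,\nu')$, it follows from (\ref{eq:lip}) and $|g|\le1$ that
 \begin{equation}\label{eq:far}
  \Delta\big(2\sqrt{V^Q}+\Delta\big)>24KV^Qt\,.
 \end{equation}

 \smallskip
 \emph{Step 3: The sample mean cannot follow.} The density $dQ'/dQ$ has $Q$-expectation one and takes values in $[1-t,1+t]$. Hence $V^{Q'}\le2V^Q$, and the likelihood ratio $L$ of a sample of size $n$ satisfies $\EE_Q[L^2]\le(1+t^2)^n\le e$. If (\ref{eq:goal}) failed both for $(Q,\nu)$ and for $(Q',\nu')$, the triangle and Cauchy--Schwarz inequalities would give
 \begin{align*}
  \Delta&\le\EE_Q[L\,d(\mun,\nu)]+\EE_{Q'}[d(\mun,\nu')]\\
  &\le\sqrt{e\,V_n(Q,\nu)}+\sqrt{V_n(Q',\nu')}\\
  &\le(\sqrt e+\sqrt2)\,t\sqrt{KV^Q}\;\le\;4t\sqrt{KV^Q}\,.
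 \end{align*}
 As $t\le1<K$, this contradicts (\ref{eq:far}). So Lemma \ref{lem:atom} applies to one of the two pairs and provides $Y$.

 \smallskip
 It remains to check nearness. We have $W(P,Q)\le\|d(X,Z)\|_{L^2}$. After removal of their common part $(1-t)Q$, what is left of $Q$ and of $Q'$ is at most $2tQ$. Since $d(y,y')^2\le2d(y,\nu)^2+2d(y',\nu)^2$, any coupling of these remainders shows that $W(Q,Q')^2\le8tV^Q$. Finally, adding the point mass moves $Q$ or $Q'$ by at most $\sqrt{2\kappa V^Q}$. All three distances are as small as we wish if we take $n$ large, then $Z$ close to $X$, then $\kappa$ small. \qed
\end{proof}

\begin{Rm}\normalfont
 Theorem \ref{th:main} contains the main theorem of \cite{TEH21}, with a different choice of $Y$. The mean of our $Y$ need not be exactly $\mu$, and we do not compute the limit of $\fm_n^Y$. Neither is part of the statement of their theorem.

 They also impose a condition on the cut locus, in order to give it probability zero. We have not needed it. In fact, on a complete connected Riemannian manifold the cut locus of a mean always has probability zero \citep[Theorem 1.4]{LH25}. It follows that the Fr\'echet function of our finitely supported $Y$ is smooth near its mean. By (\ref{eq:growth}) its Hessian there is positive definite, so $Y$ also has an expansion of the form (\ref{eq:power}), with $r=0$.
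\end{Rm}

\section{General Smeariness}\label{sec:general}

Lemma \ref{lem:atom} also settles the conjecture recalled in the introduction without any expansion of $F$, if nearness is understood in the Wasserstein sense. For this addition we use two classical strong laws for an i.i.d.\ sequence $X_1,X_2,\dots$ from $P$.
\begin{itemize}
 \item[(a)] If $P$ has a finite second moment, the empirical distributions $Q_N$ of $X_1,\dots,X_N$ satisfy $W(Q_N,P)\to0$ a.s.\ \citep[Section 2.2]{PZ20}.
 \item[(b)] If $h(X_1,\dots,X_n)$ is integrable, the average of $h(X_{i_1},\dots,X_{i_n})$ over all $n$-tuples of distinct indices up to $N$ tends a.s.\ to $\EE[h(X_1,\dots,X_n)]$. This is Hoeffding's strong law for U-statistics \citep[Section 5.4]{Ser80}.
\end{itemize}

\begin{Th}
 Under Assumptions \ref{as}, the conclusion of Theorem \ref{th:main} holds for every smeary $X$.
\end{Th}

\begin{proof}
 Fix $n$ with $nV_n(P,\mu)>KV$. Let $h(y_1,\dots,y_n)\ge0$ be the expectation of $d(\mun,\mu)^2$ when the sample is $y_1,\dots,y_n$. By the triangle inequality and the minimizing property of $\mun$, it is at most $\frac4n\sum_j d(y_j,\mu)^2$, hence integrable.

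 Now $V_n(Q_N,\mu)$ is the average of $h(X_{i_1},\dots,X_{i_n})$ over all $N^n$ tuples of indices. The proportion of tuples with distinct indices tends to one, so (b) gives $\liminf_N V_n(Q_N,\mu)\ge V_n(P,\mu)$ a.s.

 Fix a realization for which this and (a) hold, and let $\nu_N$ be a mean of $Q_N$. By Lemma \ref{lem:cont} and Minkowski's inequality, $V^{Q_N}\to V$ and
 \[
  \big|\sqrt{V_n(Q_N,\nu_N)}-\sqrt{V_n(Q_N,\mu)}\big|\le d(\nu_N,\mu)\to0\,.
 \]
 Thus $(Q_N,\nu_N)$ satisfies (\ref{eq:goal}) for all large $N$. Lemma \ref{lem:atom}, with $N$ large and $\kappa$ small, provides $Y$. \qed
\end{proof}

\end{document}
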